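# Advance Reservations Change the Order of the Blocking Probability in a Poisson Loss System with Heavy-Tailed Demands and Growing Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Radovanović showed that a loss system with subexponential demands $B$, capacity $C$ and a fixed load rejects a request with probability asymptotic to $\mathbb P[B>C]$, with or without advance reservations. We show that reservations become decisive once the load grows with the capacity. We treat one resource pool and Poisson requests. Sizes, lead times and holding times are independent with finite means, lead times have a bounded density, and holding times have a continuous law.

For regularly varying demands that satisfy a local regularity condition, the fixed-load formula first fails at loads of order $\sqrt C$. At a fixed utilization below one, it is too small by a factor of order $C$. We find the exact asymptotics in these regimes and, when the tail index lies in $(1,2)$, at every load up to $(1+o(1))C$. For lognormal demands and Weibull demands of shape below $1/2$, the blocking probability at a fixed utilization below one is asymptotic to an explicit multiple of the integrated tail. At critical load with finite variance, we obtain a closed formula and show that requests of different sizes are blocked equally often in the limit.

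**Keywords:** loss systems; advance reservations; subexponential distributions; critical loading.

## 1. Introduction

Bandwidth, rental equipment and specialized staff are often booked before they are used. A customer names an amount of the resource and a future interval of time. The provider accepts if the amount fits beside its earlier commitments throughout that interval, and otherwise the request is lost. To choose a capacity, the provider needs to know the probability of such a loss, called the blocking probability.

For Poisson arrivals without reservations, the answer is classical. Let $C$ be the capacity, $B$ the size of a request, and $Z$ an independent compound Poisson variable distributed as the occupancy of a system of unlimited capacity. The product form of the stationary law [11, 17] gives the blocking probability
$$P_0=\frac{\mathbb P[Z\le C<Z+B]}{\mathbb P[Z\le C]}.\tag{1}$$
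For unit sizes, this is Erlang's formula. Its behavior at critical load was studied in [9, 10, 16].

No such formula is known with reservations, since each decision depends on a whole diary of future commitments. Special cases were solved in [3, 19], and [20] shows that reservations can either raise or lower blocking. Booking ahead as a way of serving large requests was studied in [6]. Levi and Shi [13] (see also [2]) considered large systems with unit sizes and discrete lead and holding times. They proved that the blocking probability vanishes below critical load and is asymptotically at most $1/2$ at critical load.

The work closest to ours is that of Lu and Radovanović [14], who combined reservations with subexponential sizes. For renewal arrivals, a fixed load and $C\to\infty$, they showed that the blocking probability is asymptotic to $\bar F(C)=\mathbb P[B>C]$, whatever the laws of the lead and holding times, provided their means are finite. In this limit the utilization tends to zero. Their motivating applications concern systems whose load is comparable to the capacity.

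In this paper, we let the load grow. We consider one resource type and Poisson arrivals. Sizes, lead times and holding times are independent with finite means, lead times have a bounded density, and holding times have a continuous law. Choose units in which the mean size and the mean holding time equal one, so that the arrival rate $\lambda$ is the offered load. The blocking probability $P$ behaves as follows.

* Suppose that $\bar F$ is regularly varying with index $-\alpha<-1$ and that $\lambda/C\to r<1$, with a local condition on $F$ if $r=0$. Then
$$P\sim\bar F(C)\,\bigl(1+k_r\lambda^2/C\bigr)$$
for a constant $k_r\in(0,\infty)$ that we identify (Theorem 1).

* Suppose that $B$ is lognormal, or Weibull with shape below $1/2$, and that $\lambda/C\to r\in(0,1)$. Then
$$P\sim\kappa\int_{C-\lambda}^\infty\bar F(v)\,dv,\qquad \kappa=\sum_{k\ge0}\mathbb P[\theta_1+\dots+\theta_k\le\theta_0],$$
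where the $\theta_i$ are independent holding times. The same holds for regularly varying sizes if $\lambda/C\to1$ while $C-\lambda$ stays far enough above the fluctuations of the load (Theorem 2).

* Suppose that $B$ has finite variance or a regularly varying tail with $\alpha\in(1,2)$, and let $a$ be the scale of those fluctuations. If $(C-\lambda)/a\to\beta\in\mathbb R$, then
$$P\sim\Lambda(\beta)\,a/\lambda,$$
where $\Lambda$ is explicit in the finite variance case (Theorem 3).

The reason for these results is that a very large request which books ahead finds the diary only partly filled, so it is accepted. Many ordinary requests are then lost in its place. The main technical step is to show that these losses are indiscriminate: a rejected request typically finds no usable room at all, whatever its size (Lemmas 4 and 5).

Section 2 introduces the model and proves Theorem 1. Section 3 treats systems whose excess demand is small relative to the load, and proves Theorems 2 and 3. Section 4 gives examples and Section 5 concludes. A uniqueness result for a fluid problem is proved in the Appendix.

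## 2. Systems with advance reservations

Requests are booked at the points $\tau_i$ of a Poisson process of rate $\lambda$ on $\mathbb R$. Request $i$ has size $B_i$, lead time $D_i$ and holding time $\theta_i$. It asks for the interval $I_i=[s_i,e_i)$, where $s_i=\tau_i+D_i$ and $e_i=s_i+\theta_i$. The three sequences of marks are i.i.d. with distribution functions $F,H,G$, and are independent of each other and of the booking times. We assume throughout that:

* $B>0$ and $\mathbb EB=1$;
* $\theta>0$, $\mathbb E\theta=1$ and $G$ is continuous;
* $\mathbb ED<\infty$ and $H$ has a bounded density $h$.

Subtracting a constant from all lead times changes no decision, so we take $0$ to be the left end of the support of $H$.

The *diary* $Y_\tau(t)$ is the total size of the accepted requests that were booked before $\tau$ and cover $t$. Request $i$ is accepted if and only if $Y_{\tau_i}(t)+B_i\le C$ for all $t\in I_i$. Define $Z_\tau(t)$ in the same way using all requests, and put $Y=Y_\infty$ and $Z=Z_\infty$.

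The requests with $\tau_i\le t<e_i$ form an $M/G/\infty$ system with finite mean service time, which is empty at arbitrarily early times. Hence all decisions are uniquely determined and form a stationary process. The blocking probability $P$ is the probability that a request added at time $0$ with independent marks is rejected. Equivalently, $\lambda P$ is the rate of rejections.

We write $\omega=(\tau,D,\theta)$ and $\mu(d\omega)=d\tau\,H(dD)\,G(d\theta)$. The total size $S(A)$ of the requests in a set $A$ is compound Poisson with mean $\lambda\mu(A)$. For $u\ge0$ we have $\mathbb EZ_\tau(\tau+u)=\lambda y(u)$, where
$$y(u)=\int_u^\infty\mathbb P[D\le v<D+\theta]\,dv.\tag{2}$$
This function is continuous and nonincreasing, with $y(0)=1$, $y(u)<1$ for $u>0$, and $y(\infty)=0$.

We use two standard tools repeatedly. First, by the Mecke formula [12], an expected sum over requests can be computed by *inserting* one request and integrating against $\lambda\mu\otimes F$.

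Second, consider the sets $\{\omega:\tau<\tau',\ s\le t<e\}$ with $\tau'$ bounded above and $t$ bounded below. They all lie in one set of finite $\mu$-measure, on which $\tau,s,e$ have no atoms. So for every $\varepsilon>0$ there are finitely many boxes in $(\tau,s,e)$, called *brackets*, such that each of these sets lies between two brackets whose measures differ by less than $\varepsilon$. In particular, $Z/\lambda\to1$ in probability, locally uniformly, as $\lambda\to\infty$.

The letter $K$ denotes constants that do not depend on $\lambda$ or $C$ and may change from line to line.

### 2.1. The losses caused by one large request

Suppose that a large request leaves only $c\lambda$ units of capacity during $J=[0,\vartheta]$, where $c,\vartheta>0$. For a measure $\nu\le\mu$, thought of as the accepted flow of requests, put
$$y^\nu_{\tau'}(t)=\nu\{\tau<\tau',\ s\le t<e\},\qquad O(\nu)=\{\omega:\ y^\nu_\tau(t)<c\text{ for all }t\in[s,e]\cap J\}.$$
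The function $y^\nu$ is jointly continuous, so $O(\nu)$ is open.

**Definition.** A measure $\nu\le\mu$ is a *filling* if $y^\nu_\infty\le c$ on $J$ and $\nu=\mu$ on $O(\nu)$.

This is a continuum analogue of the filling procedure for max-min fair allocations [1].

**Lemma 1.** *There is at most one filling, and a filling $\nu$ vanishes outside $O(\nu)$.*

The proof is in the Appendix. Existence comes out of the proof of the next lemma. Let $\Psi(c,\vartheta)=\mu(O(\nu)^c)$ be the mass rejected by the filling. The requests covering $0$ have measure $1$, and those meeting $J$ have measure $1+\vartheta$. Hence $1-c\le\Psi(c,\vartheta)\le1+\vartheta$. For $c\ge1$, the filling is $\mu$ and $\Psi=0$.

**Lemma 2.** *Let $\lambda\to\infty$ with $\limsup\lambda/C<1$. Insert a request with lead time $d$, interval $[0,\vartheta)$ and size $C-c_\lambda\lambda>0$, where $c_\lambda\to c>0$ and $c\ne y(d)$. The number of later requests that overlap it and are rejected, divided by $\lambda$, converges in probability and in mean to $1[y(d)<c]\,\Psi(c,\vartheta)$.*

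**Proof:** Let $A$ be the set of requests meeting $J$. The number in question is at most a Poisson variable of mean $\lambda(1+\vartheta)$, so convergence in probability suffices.

Without the insertion, a rejection requires $Z(t)>C$ at some point of the requested interval. With probability tending to one, therefore, no request in a given compact set is rejected. The rejected requests in $A$ thus have number and total size $o(\lambda)$ in probability. The inserted request sees the diary $\lambda y(t+d)+o(\lambda)$, uniformly in $t\in J$. If $y(d)>c$, it is rejected with probability tending to one, and then it changes nothing.

Let $y(d)<c$, so that it is accepted with probability tending to one. By the Skorokhod representation, we may assume that the laws of large numbers above hold almost surely. The empirical measure of the other accepted pairs $(\omega_i,B_i)$ with $\omega_i\in A$, divided by $\lambda$, has subsequential weak limits $\hat\nu\le\mu\otimes F$. Put $\nu=\int b\,\hat\nu(\cdot,db)$ on $A$ and $\nu=\mu$ outside $A$.

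By uniform integrability of the sizes and by bracketing, the diary of these requests, divided by $\lambda$, converges to $y^\nu$ uniformly on $\mathbb R\times J$. Hence $y^\nu_\infty\le c$ on $J$.

Every request in a given compact subset of $O(\nu)$ is eventually accepted. Indeed, its size is $o(\lambda)$, while it finds room of order $\lambda$ both inside and outside $[0,\vartheta)$. So $\hat\nu=\mu\otimes F$ over $O(\nu)\cap A$, and $\nu$ is a filling. Taking $d$ large and $C=(2+c)\lambda$, we see that a filling always exists.

By Lemma 1, $\nu$ does not depend on the subsequence. It vanishes outside $O(\nu)$, and so does $\hat\nu$, because $B>0$. The scaled number of rejections therefore tends to $\Psi(c,\vartheta)$. Only $o(\lambda)$ of them precede the insertion. $\Diamond$

### 2.2. Blocking probability at utilizations below one

Define $\psi(c)=\mathbb P[y(D)<c]\;\mathbb E\Psi(c,\theta)$. This function is bounded by $2$, and is positive for $c<1$ close to $1$. When $\lambda=o(C)$, we need the local condition
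$$\mathbb P[t<B\le t+\ell]\sim\alpha\ell\,\bar F(t)/t\quad\text{as }t\to\infty,\text{ for some }\ell>0.\tag{3}$$
It holds if $B$ has a regularly varying density or lattice mass function.

**Theorem 1.** *Let $\bar F$ be regularly varying with index $-\alpha<-1$. Let $C\to\infty$ and $\lambda/C\to r\in[0,1)$, and assume (3) if $r=0$. Then*
$$P\sim\bar F(C)\left(1+\frac{\alpha\lambda^2}{C}\int_0^1\frac{\psi(c)}{(1-rc)^{\alpha+1}}\,dc\right).\tag{4}$$
*In particular, under these assumptions, $P\sim\bar F(C)$ if and only if $\lambda=o(\sqrt C)$.*

**Proof:** Put $\Delta=\lambda^2\bar F(C)/C$, and note that $\Delta\to0$. Fix $p\in(1,\min(\alpha,2))$. We have $\mathbb E[B^2;B\le w]\le Kw^{2-p}$, so Bennett's inequality gives, for a fixed set $A$ of finite measure,
$$\mathbb P\Bigl[\sum_{\omega_i\in A}B_i1[B_i\le w]>\lambda\mu(A)+z\Bigr]\le\bigl(K\lambda w^{1-p}/z\bigr)^{z/w}.\tag{5}$$

Add a request, labelled $0$, at time $0$. As in [14], consider the set $\mathcal N$ of requests with $\tau_i<0<e_i$. Its cardinality is Poisson with mean $\lambda(1+\mathbb ED)$. Let $n$ and $S$ be the cardinality and the total size of $\mathcal N\cup\{0\}$. Let $S'$ be the total size of its members of size at most $C$. If $B_0>C$, request $0$ is rejected. Otherwise, its rejection implies $S'>C$.

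Suppose first that $r=0$. By (5), for a small fixed $\gamma>0$, the probability that $S'>C$ with no term above $\gamma C$ is $o(\bar F(C))$. Now condition on $n$ and on all sizes but one, and let $v$ be the sum of the known sizes. By (3), the remaining size lies in $(\max(C-v,\gamma C),C]$ with probability at most $K(1+v)\bar F(C)/C$. Thus
$$\mathbb P[S'>C]\le K\frac{\bar F(C)}{C}\,\mathbb E[n(1+S)]+o(\bar F(C)).\tag{6}$$
Since $\mathbb E[n(1+S)]=O((1+\lambda)^2)$, this proves (4) when $\lambda\le C^{1/3}$.

Passing to subsequences, we may now assume that $\lambda>C^{1/3}$, with $r\in[0,1)$ arbitrary. Choose $\varepsilon>0$ with $(1+3\varepsilon)r<1$. Call a request *large* if its size exceeds $\eta\lambda$, where $\eta\in(0,\varepsilon)$, and *huge* if its size lies in $(C-(1+2\varepsilon)\lambda,C]$. Two events are negligible.

The first is that the members of $\mathcal N$ that are not large demand more than $(1+\varepsilon)\lambda$ at some time $t\ge0$. By bracketing and (5), this has probability $o(\bar F(C))$ if $\eta$ is small enough.

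The second is that $S'>C$ and $\mathcal N\cup\{0\}$ has two large members. If $r>0$, its probability is $O((\lambda\bar F(\lambda))^2)=o(\Delta)$. If $r=0$, repeat the proof of (6). The expectation is now restricted to the event that some member is large. The probability of this event vanishes, and $n(1+S)/\lambda^2$ is uniformly integrable. The bound therefore becomes $o(\Delta+\bar F(C))$.

Outside these two events, if request $0$ has $B_0\le C$ and is rejected, then it is huge or overlaps a huge member of $\mathcal N$. It is huge with probability $O(\Delta/\lambda)$. The number of huge members of $\mathcal N$ is Poisson with mean $O(\Delta)$, independently of $B_0$. Consequently,
$$P=\bar F(C)+\mathbb E\,\#\{j\in\mathcal N:\ j\text{ huge},\ I_j\cap I_0\ne\emptyset,\ 0\text{ rejected}\}+o(\Delta+\bar F(C)).\tag{7}$$

By the Mecke formula and translation invariance, the expectation in (7) equals $\int g(b)F(db)$, taken over the huge sizes. Here $g(b)$ is the mean number of later, overlapping, rejected requests when a request of size $b$ is inserted with random lead and holding times.

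On $[0,1+2\varepsilon)$, the law of $(C-B)/\lambda$, divided by $\lambda\bar F(C)/C$, converges weakly to $\alpha(1-rc)^{-\alpha-1}dc$. This follows from regular variation if $r>0$, and from (3) if $r=0$. For fixed $d$ and $\vartheta$, Lemma 2 applies along every sequence $c_\lambda\to c\notin\{0,y(d)\}$, and the means in that lemma are bounded by $1+\vartheta$. Dominated convergence gives (4). $\Diamond$

**Remark:** Under (3), the probability (1) is $O(\bar F(C))$ for every $r<1$. Indeed, apart from events of that order, some term of $Z$ must exceed $\gamma C$ and fall in a prescribed interval of length $B$, which has probability $O(\lambda\bar F(C)/C)$. For $0<r<1$, reservations thus multiply the blocking probability by a factor of order $C$.

## 3. Systems with a small excess demand

In this section $\lambda\to\infty$, and the excess demand $(Z-C)^+$ is measured on a scale $a=o(\lambda)$. Put $x=C-\lambda$.

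**Assumptions:** One of the following holds.

* **(S)** *Subcritical load.* Here $x\to\infty$, $a=\mathbb E[B-x\mid B>x]$, and either
  * (a) $\bar F$ is regularly varying with index $-\alpha<-1$ and $x=o(\lambda)$; moreover $\lambda\bar F(x)\to0$ if $\alpha<2$, and $x\ge\lambda^{1/2+\gamma}$ for some $\gamma>0$ if $\alpha\ge2$; or
  * (b) $B$ is lognormal, or Weibull with shape below $1/2$, and $\lambda/C\to r\in(0,1)$.
* **(C)** *Critical load.* Either $\mathbb EB^2<\infty$ and $a_\lambda=(\lambda\mathbb EB^2)^{1/2}$, or $\bar F$ is regularly varying with index $-\alpha\in(-2,-1)$ and $a_\lambda$ satisfies $\lambda\bar F(a_\lambda)\to1$. Further, $x/a_\lambda\to\beta\in\mathbb R$ and $a=a_\lambda$.
* **(O)** *Slight overload.* $F$ and $a_\lambda$ are as in (C), $x/a_\lambda\to-\infty$, $x=o(\lambda)$ and $a=-x$.

We call (C) with finite variance the *Gaussian case*. We also need an auxiliary case **(I)**. This is (S) with one inserted request, which has a fixed booking time $\tau>0$, a fixed lead time $D>0$, a fixed interval $I$, and size $x+u_\lambda a$ with $u_\lambda\to u>0$.

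Under (S), $a$ is of order $x$ for regular variation, $x/\log x$ for the lognormal law, and $x^{1-k}$ for the Weibull law of shape $k$. In each case, centered compound Poisson sums of rate $O(\lambda)$ are $o(a)$ in probability.

Under (C), these sums, divided by $a$, converge to a Lévy process. It is standard Brownian motion, or the centered stable process with Lévy measure $\alpha v^{-\alpha-1}dv$ on $(0,\infty)$. Let $\Xi$ be the corresponding independently scattered random measure with control measure $ds\,G(d\theta)$, and put
$$\xi(t)=\Xi\{(s,\theta):s\le t<s+\theta\}.$$
Then, in the $J_1$ topology,
$$\zeta_\lambda:=\frac{(Z-C)^+}{a}\ \Rightarrow\ \zeta:=\begin{cases}0&\text{under (S)},\\ u1_I&\text{under (I)},\\ (\xi-\beta)^+&\text{under (C)},\\ 1&\text{under (O)}.\end{cases}\tag{8}$$

To see this, write $Z(t)-Z(0)$ as the total size starting in $(0,t]$ minus the total size ending in $(0,t]$. Apart from the inserted request, each term is a compound Poisson process of rate $\lambda$. Under (C), each converges after centering and scaling. The joint finite-dimensional laws converge by independence over disjoint sets. The two limits have no common jumps, so $(Z-\lambda)/a\Rightarrow\xi$. In the other cases, the centered terms are $o(a)$.

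The same decomposition, with Doob's inequality applied separately to sizes above and below $a_\lambda$, shows that $\sup_{[0,T]}\zeta_\lambda$ is uniformly integrable under (C) and (O).

There is $p\in(1,3/2]$ such that $B$ has a finite moment of some order greater than $p$, and
$$\lambda^{2-p}=O(a),\qquad\text{with }\lambda^{2-p}=o(a)\text{ except in the Gaussian case.}\tag{9}$$
If $\alpha<2$, take $2-1/\alpha<p<\min(\alpha,3/2)$. Otherwise, take $p=3/2$.

### 3.1. Covering the excess by rejected requests

For a measure $L$ on $[0,\infty)$, write $L(t)=L[0,t]$ and $G*L(t)=\int_{[0,t]}G(t-s)L(ds)$. If rejections occur according to $L$, they remove a mean load $L(t)-G*L(t)$ at time $t$. For a càdlàg function $\zeta\ge0$, define the least loss that covers $\zeta$ by
$$\mathcal L_T(\zeta)=\inf\{L(T):\ L-G*L\ge\zeta\text{ on }[0,T]\}.\tag{10}$$
This is the regulator of the Volterra–Skorokhod problem of Wang and Chakraborty [21], who used it for fluid limits of loss queues with unit sizes and no reservations. We need only the following comparison, which is a form of their minimality theorem:
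$$\text{if}\quad L(t)\le\sup_{0\le v\le t}\bigl(\zeta(v)+G*L(v)\bigr)\ \text{ for all }t\le T,\quad\text{then}\quad L(T)\le\mathcal L_T(\zeta).\tag{11}$$
Indeed, let $L'$ be feasible in (10), and put $g(t)=\sup_{v\le t}(L(v)-L'(v))^+$. Since $L'(t)\ge\zeta(v)+G*L'(v)$ for $v\le t$, we get $g\le G*g$. Iterating gives $g(T)\le g(T)G^{*k}(T)\to0$.

Let $U=\sum_{k\ge0}G^{*k}$ be the renewal function of $G$. For $\zeta=u1_{[s,e)}$ with $s\ge0$, the function $uU(\min(t,e)-s)$ is feasible in (10) and satisfies the hypothesis of (11). Therefore
$$\mathcal L_t(u1_{[s,e)})=uU(\min(t,e)-s).\tag{12}$$

Our aim is to show that the number of rejections is close to $a\mathcal L_T(\zeta)$. Fix $\delta_0\in(0,1]$ with $\mathbb P[\theta>2\delta_0]\ge1/2$, and let $0<\delta\le\delta_0$. The constants $K$ in Lemmas 3 and 4 do not depend on $\delta$. For $s\ge\tau$, define the *margin*
$$M(\tau,s)=C-\max_{s\le t\le\tau+\delta}Y_\tau(t),$$
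with $M(\tau,s)=\infty$ if $s>\tau+\delta$. It is nonincreasing in $\tau$ and nondecreasing in $s$. Put $M_i=M(\tau_i,s_i)$, which does not depend on $(B_i,\theta_i)$.

Call request $i$ *exposed* if $B_i>M_i$. An exposed request has $D_i\le\delta$, and has a *conflict time* $t_i\in[s_i,\tau_i+\delta]$ at which $Y_{\tau_i}(t_i)+B_i>C$. It is rejected if $\theta_i>\delta$.

Conversely, put $\eta=(1-y(\delta))/4$ and, for a fixed $T$, let
$$\mathcal G=\{Z_\tau(t)\le C-\eta\lambda\ \text{ for all }0\le\tau\le T+1,\ t\ge\tau+\delta\}.$$
On $\mathcal G$, every rejected request booked in $[0,T]$ is exposed.

If $\mathcal G$ fails, then for one of finitely many brackets $A$, the sum $S(A)$ exceeds its mean by $x+2\eta\lambda$. Under (I), the deviation is at least $\eta\lambda$ once the inserted size is subtracted. The von Bahr–Esseen inequality, with an exponent slightly above $p$, gives in all cases
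$$\mathbb P[\mathcal G^c]=o(\lambda^{1-p}).\tag{13}$$

Write $Z^*=\sup_{[0,T+1]}Z$ and $\zeta^*_\lambda=(Z^*-C)^+/a$.

**Lemma 3.** *The number of exposed requests booked in $[0,T]$ is at most $K(Z^*-C)^++\Gamma$, where $\mathbb P[\Gamma>n]\le K\exp(-n/K)$ for all $n$.*

**Proof:** It suffices to treat a booking window of length at most $\delta_0$, and an inserted request adds at most one to the count. Consider the exposed requests in the window with $\theta_i>2\delta_0$. All are rejected, and all cover the latest of their conflict times, say $t_k$. Their total size is thus at most $Z(t_k)-Y(t_k)<Z^*-C+B_k$. So the variables $X_i=\min(B_i,1)1[\theta_i>2\delta_0]$, summed over the exposed requests in the window, give at most $(Z^*-C)^++1$.

List the exposed requests in booking order from the start of the window. Conditioning on $B_i>M_i$ makes $B_i$ stochastically larger and leaves $\theta_i$ unchanged. Hence each $X_i\in[0,1]$ has conditional mean at least $q=\mathbb E\min(B,1)/2$, given the earlier ones. By the Azuma–Hoeffding inequality, the last $n$ for which the first $n$ terms sum to less than $qn/2$ has an exponential tail. The lemma follows. $\Diamond$

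Fix $b>0$ with $F(b)>0$. Call a Poisson request a *near miss* if $b\le M_i<B_i$. Such a request is exposed although a smaller one would not have been. Put
$$m(v)=\mathbb E\,\mu\{\omega:0\le\tau\le T,\ b\le M(\tau,s)<v\},\qquad \pi(v)=\sup_z\mathbb P\Bigl[\sup_{[z,z+\delta]}Y>C-v\Bigr].$$

**Lemma 4.** *For all $v>0$,*
$$m(v)\le K\pi(v)\min\Bigl(1,\sqrt{(1+v)/\lambda}\Bigr)+T\,\mathbb P[\mathcal G^c].\tag{14}$$

**Proof:** We slice the $(\tau,s)$ plane along the lines $\tau+s=2z$. Let
$$\mathcal T_z=\{\tau\in[0,T]:\ \tau\le z,\ b\le M(\tau,2z-\tau)<v\},$$
and let $h_z$ be the $H$-measure of $\{2z-2\tau:\tau\in\mathcal T_z\}$. The random measure in the definition of $m(v)$ equals $\int_0^{T+1}h_z\,dz$, and is at most $T$. It remains to bound $\mathbb E[h_z;\mathcal G]$.

For $\sigma_1<\sigma_2\le z$, define the square
$$Q(\sigma_1,\sigma_2)=\{\omega:\ \sigma_1<\tau<\sigma_2,\ 2z-\sigma_2<s<2z-\sigma_1\}.$$
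Call a request *useful* if $B_i\le b$ and $\theta_i>\delta_0$. Suppose that $\mathcal G$ occurs and that $\sigma_1,\sigma_2\in\mathcal T_z$.

By monotonicity, the margin is at least $b$ throughout the square. So every useful request in it is accepted. There is also a time $t\in[2z-\sigma_1,\sigma_1+\delta]$ with $Y_{\sigma_1}(t)>C-v$, and every useful request in the square covers $t$. The total size of these requests is therefore less than $v$. Passing to the limit, the useful requests in $Q(\sigma,\sigma')$ have total size at most $v$, where $\sigma=\inf\mathcal T_z$ and $\sigma'=\sup\mathcal T_z$.

Now $\sigma$ is a stopping time for the booking process, and it is finite with probability at most $\pi(v)$. Condition on the history up to $\sigma$, and let $\rho$ increase. The useful size in $Q(\sigma,\rho)$ is then a fixed nonzero compound Poisson process, run on the clock $\lambda\mu(Q(\sigma,\rho))$. Its passage time over $v$ has mean at most $K(1+v)$. Thus $1_{\mathcal G}\,\mu(Q(\sigma,\sigma'))$ has conditional mean at most $K(1+v)/\lambda$.

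Finally, the lead times in $Q(\sigma,\sigma')$ range over the interval $(2z-2\sigma',2z-2\sigma)$, whose $H$-measure is at least $h_z$. The section of the square at lead time $D$ has length equal to the distance from $D$ to the nearer end of this interval. Hence
$$\mu(Q(\sigma,\sigma'))\ge\int_0^\infty\bigl(h_z-2w\|h\|_\infty\bigr)^+dw=\frac{h_z^2}{4\|h\|_\infty}.$$
Jensen's inequality and the bound $h_z\le1$ give (14). $\Diamond$

By the Mecke formula, the sum of $1+B_i$ over the near misses booked in $[0,T]$ has mean
$$\lambda\mathbb E[(1+B)m(B)]\le K\lambda^{2-p}\,\mathbb E[(1+B)^p\pi(B)]+o(\lambda^{2-p}).\tag{15}$$
Here we used (13), (14) and $\min(1,\sqrt w)\le w^{p-1}$.

We record two consequences for a typical request in the stationary system, taking $T=1$. With $b$ a median of $F$, we have $\mathbb E[B;M<b]=\mathbb P[M<b]\le2\mathbb P[\text{exposed}]$. Lemma 3 and (15) then give
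$$\lambda\mathbb E[B;\text{exposed}]\le Ka\,\mathbb E\zeta^*_\lambda+O(\lambda^{2-p}).\tag{16}$$
A request can be rejected without being exposed only if $B>\eta\lambda$ or if $\mathcal G$ fails for the other requests. Therefore
$$\lambda\mathbb E[B(1+D+\theta);\text{rejected, not exposed}]=o(\lambda^{2-p}).\tag{17}$$

**Lemma 5.** *If $\lambda\to\infty$ and then $\delta\to0$, both $\lambda\mathbb E[(1+B)m(B)]/a$ and $\lambda m(v)/a$, for fixed $v$, tend to zero.*

**Proof:** Outside the Gaussian case, this follows from (9) and (13)–(15). In the Gaussian case, by dominated convergence, it suffices to show that $\pi(v)\to0$ in the iterated limit.

Fix $\rho\ge\delta$, and let $X$ be the total size of the rejected requests ending in $(-\rho,\rho]$. By (16) and (17), applied with $\delta_0$, we have $\mathbb EX\le K\rho a$. Suppose that $Y(t)>C-v$ for some $t\in[0,\delta]$. Since $Y\le C$, it follows that $Z(t)-Z(-w)\ge-v-X$ for all $w\in[0,\rho]$. The limit $\xi$ is continuous, so Markov's inequality gives
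$$\limsup_{\delta\to0}\limsup_{\lambda\to\infty}\pi(v)\le K\rho^{1/4}+\mathbb P\bigl[\xi(0)-\xi(-w)\ge-2\rho^{3/4}\text{ for all }w\in[0,\rho]\bigr].$$
An increment of the stationary Gaussian process $\xi$ over a time $w$ has variance $2\int_0^w\mathbb P[\theta>t]\,dt\sim2w$. As $\rho\to0$, the finite-dimensional laws of $(2\rho)^{-1/2}(\xi(0)-\xi(-\rho\,\cdot))$ therefore converge to those of Brownian motion. Brownian motion takes negative values on $[0,1]$ almost surely, so the right-hand side tends to zero. $\Diamond$

Let $N_\lambda(t)$ be the number of rejected requests booked in $[0,t]$, divided by $a$. For integers $k\ge0$, let $R_\lambda(k)$ be the total size of the rejected requests booked before $0$ with $e_i>k$, also divided by $a$. An insertion after time $0$ does not affect $R_\lambda$. Exposure is independent of $\theta$ and implies $D\le1$. So (16) and (17) give
$$\mathbb ER_\lambda(k)=\frac\lambda a\,\mathbb E[B(D+\theta-k)^+;\text{rejected}]\le K\Bigl(\mathbb E\zeta_\lambda^*+\frac{\lambda^{2-p}}a\Bigr)\mathbb E(1+\theta-k)^++o(1),\tag{18}$$
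where $\zeta_\lambda^*$ refers to the stationary system with $T=1$.

**Lemma 6.** *The random measures $N_\lambda$ are tight in the vague topology. If $(\zeta_\lambda,N_\lambda,R_\lambda)\Rightarrow(\zeta,L,R)$ along a subsequence, then almost surely, for all $t\ge0$,*
$$\mathcal L_t(\zeta)-K\sum_{0\le k\le t}R(k)\le L(t)\le\mathcal L_t(\zeta),\tag{19}$$
*where $K$ depends only on $G$.*

**Proof:** Tightness follows from Lemma 3, (8) and (13). We first claim that, for every $T$,
$$\sup_{t\le T,\ w\ge0}\Bigl|\frac1a\sum_{i\text{ rejected},\ 0\le\tau_i\le t}B_i1[\theta_i\le w]-N_\lambda(t)G(w)\Bigr|\to0\quad\text{in probability}.\tag{20}$$
We also claim that the largest size among these rejected requests is $o(a)$, and their largest lead time is $o(1)$, in probability. The last assertion is immediate from (13), since $\delta$ is arbitrary. In particular, an inserted request is accepted with probability tending to one.

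For $\varepsilon\in(0,1/2)$, let $b$ be the least number with $F(b)\ge\varepsilon$. Call a Poisson request *closed* if $M_i<b$. The pairs $(B_i,\theta_i)$ of successive closed requests are i.i.d. with law $F\otimes G$. Those with $B_i\ge b$ are exposed. By Lemma 3, the number of closed requests in $[0,T]$ is therefore $O(a)$ in probability, with a bound that does not depend on $\varepsilon$ or $\delta$. By the law of large numbers, (20) and the claim about sizes hold with "closed" in place of "rejected", both in the sum and in $N_\lambda$.

It remains to compare the two classes. A closed request that is accepted has $B_i<b$ or $\theta_i\le\delta$. The sum of $1+B_i$ over such requests is at most $2(\varepsilon+G(\delta))$ times the number of closed requests, up to an error $o(a)$ in probability. On $\mathcal G$, a rejected Poisson request that is not closed is a near miss, and Lemma 5 applies. The claims follow on letting $\lambda\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$.

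Next, consider the rejected requests booked at or after $0$. Let $aL_\lambda(t)$ be the total size of those with $s_i\le t$, and $aE_\lambda(t)$ the total size of those with $e_i\le t$. By the claims, jointly with the assumed convergence, $L_\lambda\to L$ at continuity points. Also $E_\lambda\to G*L$ locally uniformly, since $G$ is continuous.

Because $Y\le C$, we have
$$\zeta_\lambda(t)\le\frac{Z(t)-Y(t)}a\le L_\lambda(t)-E_\lambda(t)+R_\lambda(\lfloor t\rfloor).$$
In the limit, by right-continuity, $L-G*L\ge\zeta-R(\lfloor\cdot\rfloor)$ everywhere. Add to $L$ atoms of mass $2R(k)$ at the points $k,k+\delta_0,k+2\delta_0,\dots$ of each interval $[k,k+1)$. The resulting measure is feasible in (10). This proves the lower bound in (19).

For the upper bound, work on $\mathcal G$ and fix $t\le T$. If $L_\lambda(t)>0$, let $i$ be the request counted in it with the latest start. At its conflict time $t_i\in[s_i,t+\delta]$, we have $Y(t_i)>C-B_i$. Hence
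$$L_\lambda(t)\le L_\lambda(t_i)\le E_\lambda(t_i)+\frac{Z(t_i)-Y(t_i)}a\le E_\lambda(t_i)+\zeta_\lambda(t_i)+\frac{B_i}a.$$
Let $\lambda\to\infty$ and then $\delta\to0$. By right-continuity, $L$ satisfies the hypothesis of (11), which completes the proof. $\Diamond$

### 3.2. Subcritical load: the integrated tail

**Theorem 2.** *Under (S),*
$$P\sim\kappa\int_{C-\lambda}^\infty\bar F(v)\,dv,\qquad\kappa=\mathbb EU(\theta)=\sum_{k\ge0}\mathbb P[\theta_1+\dots+\theta_k\le\theta_0]<\infty,\tag{21}$$
*where $\theta_0,\theta_1,\dots$ are independent with law $G$.*

**Proof:** The constant $\kappa$ is finite because $U(t)\le K(1+t)$. The integral equals $a\bar F(x)$. We use the following elementary properties of the laws in (S):

* Given $B>x$, the variable $(B-x)/a$ converges in law to a Pareto or exponential variable of mean one, and is uniformly integrable.
* For small $\varepsilon>0$, the ratio $\bar F(x-\varepsilon a)/\bar F(x)$ has a limit $1+O(\varepsilon)$.
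* We have $\lambda\bar F(x)\to0$ and $\log(1/\bar F(x))=o(a)$.

We also use the known big-jump estimate: for fixed $A$ with $0<\mu(A)<\infty$,
$$\mathbb P[S(A)-\lambda\mu(A)>z]\sim\lambda\mu(A)\bar F(z)\quad\text{uniformly in }z\ge x/2.\tag{22}$$
For centered random walks, this is [8, Theorem 2.1] in case (a) and [4, Corollary 2.1] in case (b). We apply it to steps that are centered compound Poisson variables of rate one, whose tail is asymptotic to $\bar F$. Rounding $\lambda\mu(A)$ to an integer has no asymptotic effect.

Take $T=1$ and $\delta=\delta_0$. Let $A$ be the set of requests meeting $[0,2]$, so that $\mu(A)=3$.

*A maximal inequality.* Let $X(s,e)$ be the centered total size of the requests in $A$ with $s_i\le s$ and $e_i>e$. Then $Z^*-\lambda\le\sup X$. A centered sum over a subset of $A$ exceeds $-\varepsilon a$ with probability $1-o(1)$, uniformly in the subset. We apply Ottaviani's argument twice, on finite grids that are then refined. Stopping at the first $s$ with $\sup_eX(s,e)>z$, and adding the independent remainder, gives
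$$\mathbb P[\sup X>z]\le(1+o(1))\,\mathbb P\bigl[\sup_eX(\infty,e)>z-\varepsilon a\bigr].$$
Repeating this in the variable $e$ and using (22), we obtain, uniformly in $z\ge x$,
$$\mathbb P[Z^*-\lambda>z]\le(3+o(1))\,\lambda\bar F(z-2\varepsilon a).$$
Let $K_0\ge1$ be the constant of Lemma 3, and put $W=K_0(\zeta^*_\lambda+1)1[Z^*>C]$. Integrating the last bound and letting $\varepsilon\to0$ gives
$$\limsup\frac{\mathbb EW}{\lambda\bar F(x)}\le6K_0.\tag{23}$$
In particular, $\mathbb E\zeta_\lambda^*\to0$. By (18), $R_\lambda(k)\to0$ in mean for every $k$.

*Removing exceptional events.* Put $V=\min(N_\lambda(1),W)$. On $\mathcal G$, a rejection in $[0,1]$ forces $Z^*>C$. By Lemma 3, therefore, $V=N_\lambda(1)$ on $\mathcal G\cap\{\Gamma\le a\}$. We have $\mathbb P[\Gamma>a]=o(\bar F(x))$. By (22) and uniform integrability of the overshoot,
$$\mathbb P[\mathcal G^c]\le K\lambda\bar F(x+2\eta\lambda)\le K\int_{x+\eta\lambda}^\infty\bar F(v)\,dv=o(a\bar F(x)).$$
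The variable $aN_\lambda(1)$ is at most a Poisson variable of mean $\lambda$, whose values above $2\lambda$ make an exponentially small contribution. Hence
$$\lambda P/a=\mathbb EN_\lambda(1)=\mathbb EV+o(\lambda\bar F(x)).\tag{24}$$

*One large request.* Let $\mathcal E$ be the event that exactly one request in $A$ has size above $x$. Then $\mathbb P[\mathcal E]\sim3\lambda\bar F(x)$. Given $\mathcal E$, the system is within vanishing total variation distance of a system with one inserted request. That request has $\omega$ distributed as $\mu/3$ on $A$, and its size is independent and distributed as $B$ given $B>x$.

Fix $\omega$ and the limiting overshoot $u$, and move the time origin to a point before $\min(\tau,0)$. We are then in case (I) with $R=0$. By (19) and (12), for almost every $\omega$,
$$V\to u\int_{[0,\theta]}1[0\le s+t\le1]\,U(dt),\qquad W\to K_0(u+1)\qquad\text{in probability}.$$
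Since $u$ has mean one, Fatou's lemma gives $\liminf\mathbb E[W;\mathcal E]/(\lambda\bar F(x))\ge6K_0$. This matches the upper bound (23). It follows that $\mathbb E[W;\mathcal E^c]=o(\lambda\bar F(x))$ and that $W$ is uniformly integrable given $\mathcal E$. Both statements then hold for $V\le W$.

Integrating the limit of $V$ over $s$ gives $uU(\theta)$. Thus $\mathbb EV\sim\kappa\lambda\bar F(x)$, and (24) proves (21). $\Diamond$

**Remark:** Formula (21) does not involve the law of the lead times, and depends on the holding times through $\kappa$. The insensitivity to holding times seen in (1) and in [14] is therefore lost. The integrated tail is familiar from waiting times in queues [15, 18]. It arises here for a similar reason: the damage done by one large request is proportional to its excess size.

### 3.3. Critical load

**Theorem 3.** *Under (C),*
$$P\sim\Lambda(\beta)\frac{a_\lambda}\lambda,\qquad\Lambda(\beta)=\lim_{T\to\infty}\frac1T\,\mathbb E\mathcal L_T\bigl((\xi-\beta)^+\bigr)\in(0,\infty).\tag{25}$$
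*In the Gaussian case, with $\varphi$ and $\Phi$ the standard normal density and distribution function,*
$$P\sim\sqrt{\frac{\mathbb EB^2}{\lambda}}\;\frac{\varphi(\beta)}{\Phi(\beta)}.\tag{26}$$
*Under (O), $P\sim1-C/\lambda$. Under (C) or (O), a request of any fixed size $v$ with $F(v)>0$ is rejected with probability asymptotic to $P$.*

**Proof:** By Lemma 3, (9), (13) and the uniform integrability of $\zeta^*_\lambda$, the variables $N_\lambda(T)$ are uniformly integrable. Their mean is $T\lambda P/a$. Let $\ell$ be a subsequential limit of $\lambda P/a$. By (18), we can pass to a further subsequence to which Lemma 6 applies, and then $\mathbb ER(k)\le K\mathbb E(1+\theta-k)^+$. Taking expectations in (19) gives, for all but countably many $T$,
$$\mathbb E\mathcal L_T(\zeta)-K\sum_{0\le k\le T}\mathbb E(1+\theta-k)^+\le\ell T\le\mathbb E\mathcal L_T(\zeta).$$
The sum is $o(T)$, and $\mathcal L_T$ is monotone in $T$. So $\mathbb E\mathcal L_T(\zeta)/T\to\ell$, and $\ell$ does not depend on the subsequence.

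Under (C), this proves (25). The limit is positive because integrating the constraint in (10) gives $\mathcal L_T(\zeta)\ge\int_0^T\zeta(t)\,dt$. Under (O), we have $\mathcal L_T(1)=U(T)\sim T$, so $\lambda P\sim\lambda-C$.

To evaluate $\Lambda$ in the Gaussian case, consider the ordinary Erlang system with $B\equiv1$, $D\equiv0$, holding law $G$ and integer capacity. It has the same limit process $\xi$. With $\delta=0$ and $b=1$, its exposed, closed and rejected requests coincide, and there are no near misses. Lemmas 3 and 6 and the bound (18) then hold with the same proofs, without using $\mathcal G$ or Lemma 4. So (25) holds for this system too. Its blocking probability is given by Erlang's formula [17]. After multiplication by $\sqrt\lambda$, this tends to $\varphi(\beta)/\Phi(\beta)$ [10]. This proves (26).

For the last assertion, take $\varepsilon<\min(F(v),1/2)$ and define $b$ as in the proof of Lemma 6, so that $b\le v$. Let $P_v$ be the blocking probability for size $v$, and put $q=\mathbb P[M(0,D)<b]$. With $T=1$, the argument for (17) gives
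$$(1-G(\delta))\,q\le P_v\le q+m(v)+o(a/\lambda),$$
$$(1-\varepsilon)(1-G(\delta))\,q\le P\le q+\mathbb Em(B)+o(a/\lambda).$$
We know that $P$ is of order $a/\lambda$. By Lemma 5, letting $\lambda\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$ gives $P_v/P\to1$. $\Diamond$

**Remark:** (i) Without reservations and with finitely many integer sizes, critical blocking is proportional to size, and $P_0\sim\varphi(\beta)/(a_\lambda\Phi(\beta))$ in our units [9, 16]. Reservations thus equalize blocking across sizes and multiply it overall by $\mathbb EB^2/(\mathbb EB)^2$. For $\alpha\in(1,2)$, formula (1) and the local limit theorem [5] give $P_0=O(1/a_\lambda)$. The factor is then at least of order $a_\lambda^2/\lambda$, which tends to infinity.

(ii) Suppose that $\alpha\in(1,2)$ and (3) holds. Every sequence of systems with $C\to\infty$ and $\limsup\lambda/C\le1$ has a subsequence covered by Theorem 1, 2 or 3. In this case, the description is complete.

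## 4. Examples

**Example 1** Let the holding times be exponential. Then $y(u)=\mathbb P[D+\theta>u]\ge\mathbb P[D>u]$. For $c\in(0,1)$, choose $d^*\le u^*$ with $\mathbb P[D>d^*]=y(u^*)=c$.

Reject the requests that cover $0$ and are booked after $-u^*$. Reject also those that start in $(0,\vartheta]$ and have $D<d^*$. The accepted load at $t\in J$ is $c\exp(-t)+c(1-\exp(-t))=c$. A rejected request of the first kind finds time $0$ full, and one of the second kind finds its starting time full. This is therefore the filling, and
$$\Psi(c,\vartheta)=(1-c)(1+\vartheta),\qquad\psi(c)=2(1-c)\,\mathbb P[y(D)<c].$$
For $\lambda=o(C)$ and under (3), Theorem 1 becomes
$$P\sim\bar F(C)\Bigl(1+\frac{\alpha\lambda^2}C\,\mathbb E(1-y(D))^2\Bigr).$$
If $D$ is also exponential with mean one, the last expectation is $7/54$. In Theorem 2, $\kappa=2$. By comparison, holding times uniform on $[0,2]$ give $\kappa=\sum_{k\ge0}1/(k+1)!\approx1.718$.

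**Example 2** Let $B$ be Pareto with $\alpha=3/2$. Theorems 1–3 give the following orders.

| Load $\lambda$ | Order of $P$ |
|---|---|
| $C^\gamma$, $0\le\gamma\le1/2$ | $C^{-3/2}$ |
| $C^\gamma$, $1/2<\gamma<1$ | $C^{2\gamma-5/2}$ |
| $rC$, $0<r<1$ | $C^{-1/2}$ |
| $C-C^\gamma$, $2/3<\gamma<1$ | $C^{-\gamma/2}$ |
| $C$ | $C^{-1/3}$ |

Without reservations, the blocking probability is $O(C^{-3/2})$ in the first three rows and $O(C^{-2/3})$ in the last.

## 5. Concluding remarks

At a fixed load, a request is lost mainly because it is too large itself. For the heavy-tailed systems studied here, once the load is comparable to the capacity, most lost requests are ordinary ones displaced by a large request that booked earlier. We have found the resulting blocking probability, including its constant. It is of a larger order than the fixed-load estimate, and it depends on the law of the holding times.

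Our model is narrower than that of [14] in three respects. We assume Poisson arrivals and a single resource type, we impose regularity on the lead and holding times, and we treat particular families of subexponential laws. Renewal arrivals, networks, and Weibull shapes of $1/2$ or more remain open. So does the transition between Theorems 2 and 3 when $\alpha\ge2$. We have not studied the accuracy of the formulas at moderate capacities.

## Appendix

Here we prove Lemma 1. Let $\nu$ be a filling. Define the *filling time* $f(t)=\inf\{\tau:y^\nu_\tau(t)=c\}$ for $t\in J$, with $\inf\emptyset=\infty$, and put $f=\infty$ outside $J$. By continuity of $y^\nu$, the function $f$ is lower semicontinuous. It is bounded below because $y(\infty)=0$. Moreover, $O(\nu)=\{\tau<\min_{[s,e]}f\}$.

*The filling vanishes outside $O(\nu)$.* For each $t$, the open set $\{\tau>f(t),\ s<t<e\}$ is $\nu$-null, since $y^\nu_\infty\le c$ on $J$. By the Lindelöf property, the union of these sets is $\nu$-null. Any other request outside $O(\nu)$ satisfies one of
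$$\tau=\inf_{(s,e)}f,\qquad f(s)<\inf_{(s,e)}f,\qquad f(e)<\inf_{(s,e)}f.$$
The first condition defines a $\mu$-null set, because $D$ has a density. The second can hold for only countably many $s$. Indeed, such an $s$ is the largest point below some rational number at which $f$ is at most some other rational number. The third condition is symmetric. Hence $\nu$ is the restriction of $\mu$ to $O(\nu)$.

*Uniqueness.* It now suffices to show that two fillings $\nu_1,\nu_2$ have the same filling times $f_1,f_2$. Suppose that $f_2(z)<\sigma<f_1(z)$ for some $z$ and some real $\sigma$. For $j=1,2$, put
$$g_j(t)=\min\bigl(\sigma,\ \min\{f_j(v):v\text{ in the closed interval between }t\text{ and }z\}\bigr).$$
Each $g_j$ is bounded, nondecreasing on $(-\infty,z]$, and nonincreasing on $[z,\infty)$. With $e=s+\theta$, define
$$\phi_j(s,e)=\mathbb P\bigl[s-D<\min(g_j(s),g_j(e))\bigr],\qquad w_j(t)=\iint\phi_j(s,e)\,1[s\le t<e]\,ds\,G(d\theta).$$

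A request covering $t$ satisfies $\tau<\min(g_j(s),g_j(e))$ exactly when it lies in $O(\nu_j)$ and $\tau<g_j(t)$. Thus $w_j(t)=y^{\nu_j}_{g_j(t)}(t)$, and in particular $w_j\le c$ on $J$. If $t\notin J$ or $w_j(t)<c$, then $f_j(t)>g_j(t)$. By lower semicontinuity, $f_j>g_j(t)$ on a neighborhood of $t$. We conclude that
$$g_j\text{ is constant near }t\quad\text{unless } t\in J\text{ and }w_j(t)=c.\tag{27}$$

Put $w=w_1-w_2$. The difference $\phi_1-\phi_2$ is integrable, because the $g_j$ are bounded and $\mathbb ED<\infty$. So $w$ is absolutely continuous, has an integrable derivative, and vanishes at $\pm\infty$. Let
$$\mathcal S=\{t<z:g_1(t)>g_2(t)\}\cup\{t>z:g_1(t)<g_2(t)\}.$$
Then
$$\int_{\mathcal S}w'(t)\,dt=\iint(\phi_1-\phi_2)(s,e)\,\bigl(1_{\mathcal S}(s)-1_{\mathcal S}(e)\bigr)\,ds\,G(d\theta)\ \ge\ 0.\tag{28}$$
To see that the integrand is nonnegative almost everywhere, distinguish three cases.

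* If $s<e<z$, both minima are attained at $s$. So $\phi_1\ge\phi_2$ when $s\in\mathcal S$, and $\phi_1\le\phi_2$ otherwise.
* If $z<s<e$, both minima are attained at $e$. So $\phi_1\le\phi_2$ when $e\in\mathcal S$, and $\phi_1\ge\phi_2$ otherwise.
* If $s<z<e$ and only $s$ lies in $\mathcal S$, then $g_1\ge g_2$ at both ends. If only $e$ lies in $\mathcal S$, then $g_1\le g_2$ at both ends.

On the other hand, $\mathcal S$ differs from its interior by a countable set, since each $g_j$ has countably many discontinuities. The left-hand side of (28) is thus the sum of $w(t_2)-w(t_1)$ over the components $(t_1,t_2)$ of the interior.

Near $z$ we have $g_1=\sigma>g_2$. So one component ends at $z$, and none starts there. Also, $w(z)=y^{\nu_1}_\sigma(z)-c<0$.

At a finite left endpoint $t_1$, the function $g_1$ cannot be locally constant, since the monotonicity of $g_2$ would then extend the component past $t_1$. By (27), $w_1(t_1)=c\ge w_2(t_1)$, so $w(t_1)\ge0$. In the same way, $g_2$ cannot be locally constant at a finite right endpoint $t_2\ne z$, and so $w(t_2)\le0$.

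Every component therefore makes a nonpositive contribution, and the one ending at $z$ makes a negative contribution. This contradicts (28). By symmetry, $f_1=f_2$, and hence $\nu_1=\nu_2$. $\Diamond$
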